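# Exact Localised Belief Change for Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binnewies, Zhuang, Wang, and Stantic revise or contract a logic program by changing its modules and combining the results. Their correctness theorem supplies a selection function that may be tailored to the one program being changed. We ask when a policy can be fixed in advance. Call a policy for changing the subprograms of $P$ by $Q$ *exact* if their algorithm agrees with a direct change, whichever subprograms it receives as modules and whichever processing order it uses. Known results on path independence imply that an exact policy exists precisely when the minimal conflicts are the circuits of a convex geometry.

Our main result is that deciding whether an exact policy exists is NEXP-complete. This holds for negation-free disjunctive programs $P$ and one fixed $Q$, both for revision and for contraction. It also holds for the revision of a set of facts by a Horn program, where hardness persists if only the algorithm's own modules are used. For the revision of facts by negation-free constraints, the problem is polynomial with at most two atoms per constraint and NP-complete with three. Finally, a satisfiable Horn program permits exact revision of every definite program if and only if it has a model whose false atoms are pairwise equivalent under that program.

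**Keywords:** Logic Program, Belief Change, Path Independence, Computational Complexity

## 1. Introduction

An agent with a large knowledge base can rarely inspect all of it at once. When new information arrives, it is natural to repair small parts first and put the repaired parts together afterwards. The theory of belief change [Alchourrón et al. 1985] requires that nothing be given up without need, and this is a global requirement. A belief may be discarded because it clashes with a second belief, which is then itself discarded elsewhere.

Binnewies et al. [2017] introduced partial meet and ensconcement operators for logic programs, together with an algorithm, ModChange, that applies an operator to larger and larger combinations of modules. Their Theorem 8.1 states that, for each program and each input, some selection function makes the algorithm agree with the operator. They also note that an arbitrary selection function will not do. An agent, however, usually adopts its policy before it knows which rules it will hold. The next two examples show what can then happen.

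> I may be invited to a talk, a meeting, and a lunch, and I value them in that order. The meeting overlaps both other events. Given all three invitations, I should keep the talk and the lunch. If I settle the later overlap first, I give up the lunch for the meeting and then the meeting for the talk. Formally, $P=\{talk.,\ meeting.,\ lunch.\}$ and $Q=\{\bot\leftarrow talk,meeting.,\ \bot\leftarrow meeting,lunch.\}$. The outcome $\{talk.\}\cup Q$ is not a partial meet revision. The difficulty disappears if I adopt the policy that the meeting always gives way.

> Five transmitters stand around a lake, and neighbouring transmitters may not both be switched on. I want a policy for handling any set of requests to switch them on. Formally, $P=\{t_0.,\dots,t_4.\}$ and $Q=\{\bot\leftarrow t_i,t_{i+1}.\mid i\in\mathbb Z_5\}$. Here no policy works: for some set of requests, resolving conflicts in stages can differ from resolving them at once.

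We therefore ask: *for which $P$ and $Q$ is there any operator at all that can be applied module by module to the subprograms of $P$?* We call such an operator exact. Our contributions are the following.

- We show that an exact operator must be a maxichoice partial meet operator, and we describe all exact operators in terms of minimal conflicts. This step adapts known results from choice theory.
- We determine the satisfiable Horn programs $Q$ for which every definite program has an exact revision operator.
- For the revision of facts by negation-free constraints, we show that existence is decidable in polynomial time with at most two atoms per constraint and is NP-complete with three.
- We prove that existence is NEXP-complete in general, for revision and for contraction. Hardness holds for a fixed $Q$ when $P$ is disjunctive, and also for the revision of facts by a Horn program. In the latter setting, no polynomial-time algorithm implements an exact operator whenever one exists.

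Section 2 gives the preliminaries and Section 3 discusses related work. Section 4 characterises exact operators, Section 5 identifies programs that have them, and Section 6 treats complexity. Sections 7 and 8 discuss and summarise the results. All proofs are in the appendix.

## 2. Preliminaries

We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$.

### 2.1 Logic Programming

A *program* is a finite set of propositional rules
$$a_1;\dots;a_k;\mathit{not}\,b_1;\dots;\mathit{not}\,b_l\leftarrow c_1,\dots,c_m,\mathit{not}\,d_1,\dots,\mathit{not}\,d_n.$$
A rule is *negation-free* if $l=n=0$. A negation-free rule is *Horn* if $k\le1$, *definite* if $k=1$, and a *fact* if $k=1$ and $m=0$. By a *constraint* we always mean a negation-free rule with $k=0$, whose head is written $\bot$. The set of atoms of $P$ is $At(P)$.

A *model* of $P$ is a set $Y$ of atoms that satisfies its rules classically. The reduct $P^Y$ consists of the rules with all $b_i\in Y$ and all $d_i\notin Y$, with their negated parts erased. An *SE model* of $P$ is a pair $(X,Y)$ with $X\subseteq Y$ such that $Y$ is a model of $P$ and $X$ is a model of $P^Y$ [Turner 2003]. The set of SE models is $SE(P)$.

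A program has an SE model iff it has a model, and is then *satisfiable*. The SE models of a negation-free program are the pairs $X\subseteq Y$ of its models. A satisfiable Horn program has a least model.

### 2.2 Belief Change

Fix programs $P$ and $Q$, and one of the two operations. A subprogram $A\subseteq P$ is *admissible*

- for revision, if $A\cup Q$ is satisfiable;
- for contraction, if $SE(A)\not\subseteq SE(Q)$.

Subsets of admissible sets are admissible. A *conflict* is a minimal subprogram that is not admissible. We exclude the limiting case in which $\emptyset$ is not admissible. For revision we also assume $P\cap Q=\emptyset$, since the rules of $Q$ lie in no conflict and belong to every outcome.

**Definition 2.1 (Change Function).** A *change function* for $(P,Q)$ assigns to each $A\subseteq P$ an admissible set $C(A)\subseteq A$, with $C(A)=A$ whenever $A$ is admissible. The set of discarded rules is $D(A)=A\setminus C(A)$.

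The revision of $A$ is then $C(A)\cup Q$, and its contraction is $C(A)$. This definition covers both the partial meet and the ensconcement operators of Binnewies et al. In particular, a *selection function* $\gamma$ chooses a nonempty subfamily from each nonempty family of subsets of $P$. It determines the partial meet change function
$$C_\gamma(A)=\bigcap\gamma(\mathrm{Max}(A)),$$
where $\mathrm{Max}(A)$ is the family of maximal admissible subsets of $A$. This function is *maxichoice* if $\gamma$ always chooses one set.

### 2.3 Localised Belief Change

Let $r\in A$ and $a\in At(r)\cap At(Q)$. The *module* for $r$ and $a$ is the least subset of $A$ that contains $r$ and every rule of $A$ sharing an atom other than $a$ with one of its members. These are the modules of $A$ *relevant to* $Q$. If $U$ is their union, then $A\setminus U$ shares no atom with $U\cup Q$.

In our notation, ModChange takes a list $M_1,\dots,M_m$ of subprograms and performs rounds $1,\dots,m$. Round $h$ visits every $h$-element set $I\subseteq\{1,\dots,m\}$. If $M_I=\bigcup_{i\in I}M_i$ is currently not admissible, then each $M_i$ with $i\in I$ is replaced by $C(M_I)$. The *output* is the union of the final list.

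The order of visits within a round is unspecified, and each choice of orders gives a *run*. Entries that become equal are kept separate, so that the last round handles all entries together. The output is therefore admissible.

## 3. Related Work

Restricting a change to the relevant part of a knowledge base goes back to language splitting [Parikh 1999] and local change [Hansson and Wassermann 2002]. Doukari and Jeansoulin [2007] assemble a revision from local hitting sets when conflicts are spatially bounded, and Eiter et al. [2008] localise database repairs. These works identify parts that can be treated separately. Our question concerns parts whose conflicts overlap and in which a choice is made before the other parts have been examined.

The requirement that choosing in stages agrees with choosing at once is the *path independence* of Plott [1973]. Aizerman and Malishevski [1981] split it into two simpler conditions. Koshevoy [1999] showed that path independent choice functions are the extreme-point operators of convex geometries, and Dietrich [1987] axiomatised these structures by rooted circuits. Theorem 4.2 below is essentially a translation of these results, and we include a direct proof. Discarding rules conflict by conflict is familiar from kernel contraction [Hansson 1994].

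In market design, greedy choice under a matroid constraint is path independent for every priority order [Fleiner 2003]. Ehlers and Yenmez [2026] discuss the converse and give non-matroid constraints that work for a suitable order. Echenique et al. [2026] characterise path independence of a greedy rule under distributional preferences. We allow arbitrary choice functions, and Corollary 6.3 shows that priority orders do not suffice.

The closest complexity result we know is due to Bichoupan [2022]: it is coNP-complete to decide whether a given implication basis defines a convex geometry. There the closure operator is supplied. Here only the unrooted circuits are specified, and a geometry has to be found. To our knowledge, the complexity of this existence problem has not been determined before.

## 4. Exact Change Functions

**Definition 4.1 (Exactness).** A change function $C$ for $(P,Q)$ is *exact* if every run of ModChange on every list $M_1,\dots,M_m$ of subprograms of $P$ has output $C(M_1\cup\dots\cup M_m)$.

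Suppose that $P$ is a set of facts whose atoms all occur in $Q$. The relevant modules of $A\subseteq P$ are then its singletons. In this case, $C$ is *weakly exact* if, for every $A\subseteq P$, every run on the relevant modules of $A$ has output $C(A)$.

Exactness implies weak exactness. The weaker notion will show that our lower bounds for facts do not depend on allowing arbitrary modules.

A *root map* $\rho$ chooses a rule $\rho(K)\in K$ from each conflict $K$. It defines the change function
$$C_\rho(A)=A\setminus\{\rho(K)\mid K\subseteq A\text{ is a conflict}\}.$$

**Theorem 4.2.** For a change function $C$, the following are equivalent.

(a) $C$ is exact.

(b) $C(A\cup B)=C(C(A)\cup C(B))$ for all $A,B\subseteq P$.

(c) $C$ satisfies both of these conditions:

- **(Max)** $C(A)\in\mathrm{Max}(A)$ for all $A\subseteq P$.
- **(Her)** $D(B)\subseteq D(A)$ whenever $B\subseteq A\subseteq P$.

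(d) $C=C_\rho$ for a root map that satisfies:

- **(Elim)** If $K,L$ are conflicts and $\rho(K)\in L-\rho(L)$, then some conflict contained in $(K\cup L)-\rho(K)$ has root $\rho(L)$.

Moreover, every exact change function is a maxichoice partial meet change function.

Condition (Elim) is Dietrich's circuit axiom. Thus, after setting aside rules that are inadmissible by themselves, an exact change function exists iff the conflicts are the circuits of a convex geometry.

Exactness gives the localisation equation of Binnewies et al. for all satisfiable subprograms at once.

**Proposition 4.3.** Let $C$ be exact, let $A\subseteq P$ be satisfiable, and let $U$ be the union of its relevant modules. If $O$ is the output of any run on these modules, then $C(A)=(A\setminus U)\cup O$.

We have allowed the change function to depend on $Q$. The next result shows that this is necessary.

**Proposition 4.4.** Let $P=\{a.,\ b.,\ c.\}$. For every selection function $\gamma$, there is a set $Q$ of two constraints such that $C_\gamma$ is not exact for revision by $Q$.

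## 5. Programs that Admit Exact Change

### 5.1 Pairwise Conflicts

The *conflict graph* has the rules of $P$ as vertices and the two-rule conflicts as edges. A *transitive orientation* of a graph is a strict partial order whose comparable pairs are exactly the edges.

**Proposition 5.1.** Suppose that every conflict has at most two rules. An exact change function exists iff the conflict graph has a transitive orientation.

This explains the introductory examples. A path has a transitive orientation, whereas a cycle of length five has none.

### 5.2 Definite Programs

Suppose now that $Q$ is a fixed Horn program, such as a set of integrity constraints, and that the rules to be revised may be arbitrary definite rules. Two atoms are *$Q$-equivalent* if they have the same truth value in every model of $Q$.

**Theorem 5.2.** For a satisfiable Horn program $Q$, the following are equivalent.

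(a) Every definite program $P$, over any finite vocabulary, has an exact change function for revision by $Q$.

(b) $Q$ has a model $Y\subseteq At(Q)$ such that the atoms of $At(Q)\setminus Y$ are pairwise $Q$-equivalent.

Condition (b) can be tested in polynomial time. One computes the equivalence classes by Horn entailment and checks, for each class, whether all atoms outside it can be true together.

**Example 5.3.** Let $Q$ consist of constraints with nonempty bodies, none of which contains another. Two distinct atoms are $Q$-equivalent only if each is a body by itself. Condition (b) therefore says that all bodies are singletons or that all bodies share an atom.

Hence $\{\bot\leftarrow a,b.,\ \bot\leftarrow a,c,d.\}$ permits exact revision of every definite program. The program $\{\bot\leftarrow a,b.,\ \bot\leftarrow c,d.\}$ does not, even though its constraints have disjoint vocabularies. ∎

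Contracting a definite program by facts $a_1.,\dots,a_k.$, with $k\ge1$, has the same admissible sets as revising it by $\bot\leftarrow a_1,\dots,a_k$. Such contractions can therefore always be made exact.

## 6. Complexity of Exact Change

The *existence problem* asks whether a given pair $(P,Q)$ has an exact change function. We begin with the case in which the conflicts are listed in $Q$.

**Theorem 6.1.** Consider the revision of a set of facts by a set of constraints. The existence problem is solvable in polynomial time if each constraint has at most two atoms. It is NP-complete if each constraint has three atoms. In the latter case, the existence of a weakly exact change function is NP-hard as well.

In general there may be exponentially many conflicts, each of which needs a root. Our main result shows that these choices can encode an arbitrary exponentially long certificate.

**Theorem 6.2.** The existence problem is NEXP-complete, both for revision and for contraction. It is NEXP-hard in each of the following cases:

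(a) revision of a set of facts by a Horn program;

(b) revision of a negation-free program by one fixed set of constraints over 20 atoms;

(c) contraction of a negation-free program by one fixed negation-free program over 20 atoms.

In case (a), the existence of a weakly exact change function is NEXP-hard as well.

In the reduction, a subprogram can specify up to three binary addresses. Each address activates a conflict involving two designated facts, and the choice between these facts stores one bit. Three addresses together can activate a conflict graph on six facts. We use one graph whose transitive orientations force the three bits to agree, and another whose transitive orientations force them not all to agree. A further gadget prevents the operator from escaping these conditions by discarding part of an address.

The reduction also limits how exact operators can be implemented.

**Corollary 6.3.** Consider the revision of a set of facts $P$ by a Horn program $Q$.

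(a) No polynomial-time algorithm maps $(P,Q,A)$ to a set $C_{P,Q}(A)$ in such a way that $C_{P,Q}$ is an exact change function whenever $(P,Q)$ has one.

(b) Some pair $(P,Q)$ has an exact change function, but has none whose root map picks the least rule of each conflict under a linear order on $P$.

Part (a) requires no complexity assumption.

## 7. Discussion

Table I summarises the results on the existence problem.

**Table I. Existence of an exact change function**

| Operation | $P$ | $Q$ | Result |
|---|---|---|---|
| revision | facts | constraints with at most two atoms | polynomial time |
| revision | facts | constraints with three atoms | NP-complete |
| revision | facts | Horn | NEXP-complete |
| revision | definite | Horn, satisfying Theorem 5.2(b) | always exists |
| contraction | definite | facts | always exists |
| either | negation-free | a suitable fixed program | NEXP-complete |

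Inference from a revised propositional knowledge base typically lies at the second level of the polynomial hierarchy [Eiter and Gottlob 1992]. For facts and a Horn input, a single maxichoice revision can even be computed greedily in polynomial time. The difficulty in Theorem 6.2 comes from making the choices for different subprograms fit together. There is no contradiction with Theorem 8.1 of Binnewies et al., in which the selection function may change with the program.

Our results have three limits. Both notions of exactness range over all processing orders, and we have not analysed a single prescribed order. The fixed-$Q$ lower bounds use arbitrary subprograms as modules. For weak exactness we have proved lower bounds only.

## 8. Conclusion

We asked when one policy allows all subprograms of a logic program to be changed module by module. Such a policy must discard one designated rule from each conflict, and these rules must be the roots of a convex geometry. Whether this is possible has a simple answer for pairwise conflicts, and for Horn inputs that must accommodate every definite program. In general the question is NEXP-complete. A natural next step is to determine its complexity when $P$ is definite and $Q$ is a fixed Horn program that violates Theorem 5.2(b).

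## Appendix: Proofs

**Theorem 4.2:** *Conditions (a)–(d) are equivalent, and exact change functions are maxichoice.*

*Proof.* (a)⇒(b). On the list $A,B$, the output is $C(C(A)\cup C(B))$.

(b)⇒(c). Since $C(C(A))=C(A)$, condition (b) gives $C(C(A)\cup B)=C(A\cup B)$. For $B\subseteq A$ we obtain $C(A)=C(C(B)\cup(A\setminus B))$, which proves (Her). For $x\in D(A)$ we obtain $C(C(A)+x)=C(A)$. So $C(A)+x$ is not admissible, which proves (Max).

(c)⇒(a). Let $U$ be the union of the initial list. By (Her), no step discards a rule of $C(U)$. The output is thus an admissible subset of $U$ that contains $C(U)$. By (Max) it equals $C(U)$.

(c)⇒(d). By (Max), $D(K)$ is a singleton for each conflict $K$. Call its element $\rho(K)$. By (Her), $\rho(K)\in D(A)$ whenever $K\subseteq A$.

Conversely, let $x\in D(A)$. Then $C(A)+x$ contains a conflict $N$. Its root is not in $C(A)$, so $\rho(N)=x$. Hence $C=C_\rho$. Taking $A=K\cup L$ and $x=\rho(L)$ yields the conflict required by (Elim).

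(d)⇒(c). Condition (Her) is immediate. Call a rule *removable in* $B$ if it is the root of a conflict contained in $B$. By (Elim), if $x\ne y$ are removable in $B$, then $x$ is removable in $B-y$.

Given $x\in D(A)$, delete the elements of $D(A)-x$ from $A$ one at a time. After each deletion, all remaining elements of $D(A)$ are still removable. So $C(A)+x$ contains a conflict, which proves (Max).

Finally, let $C$ be exact and put $A'=\bigcup\mathrm{Max}(A)$. Then $C(A)\subseteq A'\subseteq A$, so (Her) and (Max) give $C(A')=C(A)$. Thus $C(A)$ depends only on $\mathrm{Max}(A)$, and we may set $\gamma(\mathrm{Max}(A))=\{C(A)\}$. ∎

**Lemma A.1.**

(i) Let $\rho$ satisfy (Elim), and let $K,L$ be conflicts. If $(K\cup L)-\rho(K)$ is admissible, then $\rho(L)=\rho(K)$.

(ii) If some set of rules meets every conflict in exactly one rule, then an exact change function exists.

*Proof.* (i) Admissibility implies $\rho(K)\in L$. If the roots differed, (Elim) would give a conflict inside an admissible set.

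(ii) Take that rule as the root. The premise of (Elim) then never holds. ∎

**Proposition 4.3:** *If $C$ is exact and $A$ is satisfiable, then $C(A)=(A\setminus U)\cup O$.*

*Proof.* The program $A\setminus U$ is satisfiable and shares no atom with $U\cup Q$. Combining SE interpretations on the two vocabularies shows that $B\cup(A\setminus U)$ is admissible whenever $B\subseteq U$ is. Hence every conflict in $A$ lies in $U$. Theorem 4.2(d) gives $C(A)=(A\setminus U)\cup C(U)$, and $O=C(U)$ by exactness. ∎

**Proposition 4.4:** *No selection function for $\{a.,b.,c.\}$ is exact for every pair of constraints.*

*Proof.* For $\{p,q,r\}=\{a,b,c\}$, let $Q_p=\{\bot\leftarrow p,q.,\ \bot\leftarrow p,r.\}$. Suppose that $C_\gamma$ is exact for all three inputs. The conflict $\{p.,q.\}$ has the same maximal admissible subsets under $Q_p$ and $Q_q$, and hence the same root.

By symmetry, assume that $\{a.,b.\}$ has root $b$. By Lemma A.1(i) for $Q_b$, so does $\{b.,c.\}$. If $\{a.,c.\}$ has root $a$, then the lemma for $Q_a$ makes $a$ the root of $\{a.,b.\}$. If it has root $c$, then the lemma for $Q_c$ makes $c$ the root of $\{b.,c.\}$. Both cases are contradictory. ∎

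**Lemma A.2.** Let $f$ assign to each vertex set $B$ of a graph a maximal independent subset of $B$, and suppose that $f$ satisfies (Her). For distinct $p,q$, put $p<q$ iff $p\notin f(\{p,q\})$. Then $<$ is a transitive orientation of the graph.

*Proof.* Exactly the edges are oriented, each in one direction. If $p<q<r$, then (Her) and maximality give $f(\{p,q,r\})=\{r\}$. By maximality, $p$ is adjacent to $r$. By (Her), $r\in f(\{p,r\})$. Hence $p<r$. ∎

**Proposition 5.1:** *For conflicts of at most two rules, an exact change function exists iff the conflict graph has a transitive orientation.*

*Proof.* Rules that form a conflict by themselves are isolated vertices and are always discarded, so we may ignore them. Necessity follows from Theorem 4.2 and Lemma A.2.

Given a transitive orientation, let $C(A)$ be the set of maximal elements of $A$. This set is independent, and (Her) holds. Every other element of $A$ lies below a maximal one and is adjacent to it, so (Max) holds. ∎

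**Theorem 5.2:** *A satisfiable Horn program $Q$ permits exact revision of all definite programs iff it has a model whose false atoms are pairwise $Q$-equivalent.*

*Proof.* (b)⇒(a). Let $T=At(Q)\setminus Y$. Let $K$ be a conflict in a definite program, and let $K_0$ consist of its rules with head outside $T$. Making exactly the atoms outside $T$ true satisfies $K_0\cup Q$, so this program has a least model $X$.

The set $X$ violates some $r\in K$, whose head must lie in $T$. Any model of $(K_0+r)\cup Q$ contains $X$, hence the head of $r$, and hence all of $T$. It would therefore satisfy $K$, which is impossible. By minimality, $K=K_0+r$. So each conflict has exactly one rule with head in $T$, and Lemma A.1(ii) applies.

(a)⇒(b). Take two new atoms $x,y$. Let $P$ consist of all definite rules over $At(Q)\cup\{x,y\}$ that have at most two body atoms and are not in $Q$. Let $\rho$ satisfy (Elim). We identify an atom with its fact.

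Write $\langle S\rangle$ for the least model of $Q$ containing $S$, when there is one. Let $\mathcal H$ be the family of minimal subsets of $At(Q)$ that are contained in no model of $Q$. For $b\in B\in\mathcal H$, the model $\langle B-b\rangle$ omits $b$, and so does $\langle\emptyset\rangle$.

Each $B\in\mathcal H$, viewed as a set of facts, is a conflict. Put $T=\{\rho(B)\mid B\in\mathcal H\}$. Since $T$ meets every member of $\mathcal H$, some model of $Q$ contains $At(Q)\setminus T$. It suffices to show that the atoms of $T$ are pairwise $Q$-equivalent.

For $B\in\mathcal H$ with root $t$, define
$$G_B=\{b\leftarrow t\mid b\in B-t\},\qquad N_B=G_B+t.$$
The set $N_B$ is not admissible. Removing $t$ leaves the model $\langle\emptyset\rangle$, and removing $b\leftarrow t$ leaves the model $\langle B-b\rangle$. So $N_B$ is a conflict. In particular it contains no rule of $Q$. Since $\langle B-t\rangle$ satisfies $(B\cup N_B)-t$, Lemma A.1(i) gives $\rho(N_B)=t$.

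Suppose for a contradiction that $t=\rho(B)$ and $t'=\rho(B')$, and that some model $X\subseteq At(Q)$ of $Q$ contains $t$ but not $t'$. Define
$$M_x=\{x,\ t'\leftarrow x\}\cup G_{B'},\qquad M_{xy}=\{x,\ y,\ (t'\leftarrow x,y)\}\cup G_{B'},$$
and define $M_y$ like $M_x$. These sets are conflicts. Indeed, removing $b\leftarrow t'$ leaves the model $\langle B'-b\rangle\cup\{x,y\}$. Removing any other rule leaves the model consisting of $\langle\emptyset\rangle$ and the remaining facts.

Choose also a conflict $L$ inside the inadmissible set $\{t,\ x\leftarrow t,\ t'\leftarrow x\}\cup G_{B'}$. We apply Lemma A.1(i) four times.

1. The model $\langle\emptyset\rangle$ satisfies $(N_B\cup L)-t$. Hence $\rho(L)=t$.
2. The model $X+x$ satisfies $(M_x\cup L)-(t'\leftarrow x)$. So $t'\leftarrow x$ is not the root of $M_x$, as it would then be the root of $L$.
3. For $b\in B'-t'$, the model $\langle B'-b\rangle+x$ satisfies $(M_x\cup N_{B'})-(b\leftarrow t')$. So $b\leftarrow t'$ is not the root of $M_x$, as it would then be the root of $N_{B'}$.
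4. Thus $\rho(M_x)=x$. The model $\langle\emptyset\rangle+y$ satisfies $(M_x\cup M_{xy})-x$. Hence $\rho(M_{xy})=x$.

Exchanging $x$ and $y$ gives $\rho(M_{xy})=y$, a contradiction. ∎

Part (ii) of the next lemma extends the forcing relation used for transitive orientations [Gallai 1967; Golumbic 1977].

**Lemma A.3.** Let $C$ be weakly exact.

(i) Let $K$ have least size among the conflicts in $A$, and put $A'=A\setminus D(K)$. Then $D(K)\subseteq D(A)$. If all proper subsets of $A'$ are admissible, then also $C(A')\subseteq C(A)$.

(ii) Let $K,L$ be conflicts of equal size that are the only conflicts in $K\cup L$. If $D(K)$ meets $L$, then $D(K)=D(L)\subseteq K\cap L$.

*Proof.* (i) Run the algorithm on the singletons of $A$. Nothing changes before round $|K|$. Begin that round with $K$. The union of the list becomes $A'$, and it never grows, which proves the first claim. Under the additional assumption, every later replacement is by $C(A')$ and acts on entries whose union is $A'$. So no rule of $C(A')$ is lost.

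(ii) Let $A=K\cup L$. The set $A\setminus D(K)$ is admissible, so (i) gives $D(A)=D(K)$. Also by (i), $\emptyset\ne D(L)\subseteq D(A)\subseteq K$. Thus $D(L)$ meets $K$, and by symmetry $D(A)=D(L)$. ∎

**Theorem 6.1:** *For facts and constraints, existence is polynomial with two atoms per constraint and NP-complete with three. Hardness also holds for weak exactness.*

*Proof.* The conflicts are the minimal constraint bodies contained in $P$. The first claim follows from Proposition 5.1, since transitive orientability is decidable in polynomial time [Golumbic 1977]. For membership in NP, guess a root map and check (Elim).

For hardness, we use positive one-in-three satisfiability, which is NP-complete [Schaefer 1978]. Given a family $\mathcal K$ of three-element sets, it asks for a set meeting each of them exactly once. For each element $x$, add a set $L_x=\{x,x',x''\}$ with two new elements. Let $P$ contain all elements as facts, and let $Q$ have the sets in $\mathcal K$ and the sets $L_x$ as constraint bodies.

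A solution for $\mathcal K$ extends to all conflicts by adding $x'$ whenever $x$ is not chosen. Lemma A.1(ii) then gives an exact change function.

Conversely, let $C$ be weakly exact and put $T=\{x\mid x\in D(L_x)\}$. For $x\in K\in\mathcal K$, the only conflicts in $K\cup L_x$ are $K$ and $L_x$. By Lemma A.3(ii), $x\in D(K)$ iff $x\in T$, and in that case $D(K)=\{x\}$. Since $D(K)\neq\emptyset$, the set $T$ meets $K$ exactly once. ∎

**Theorem 6.2:** *The existence problem is NEXP-complete and is hard in cases (a)–(c). In case (a), hardness also holds for weak exactness.*

*Proof.* For membership, guess the table of $C$ and check (Max) and (Her). Admissibility is decided by enumerating SE interpretations. This takes exponential time. We prove hardness in eight steps.

**Step 1: A colouring problem.** In Succinct 3SAT, variables have binary names, and a given circuit decides which triples of literals are clauses. Satisfiability of the formula so described is NEXP-complete [Papadimitriou 1994, Section 20.1]. We use the formulation of Natarajan and Wright [2019].

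From such a formula we form a family of triples. Its vertices are the literals, one vertex $F$, and two vertices $s_\kappa,\bar s_\kappa$ for each triple $\kappa$ of literals. Include all triples $(\ell,\ell,\bar\ell)$ and $(s_\kappa,s_\kappa,\bar s_\kappa)$. For each clause $\kappa=(\ell_1,\ell_2,\ell_3)$, include $(\ell_1,\ell_2,s_\kappa)$ and $(\bar s_\kappa,\ell_3,F)$.

Call a two-colouring *proper* if no included triple is monochromatic. Given a proper colouring, declare a literal true iff its colour differs from that of $F$. This satisfies every clause, since otherwise $s_\kappa$ and $\bar s_\kappa$ would both have to differ from $F$.

Conversely, given a satisfying assignment, colour literals by their truth values and colour $F$ with $0$. Give $s_\kappa$ colour $1$ iff $\ell_1$ and $\ell_2$ are both false, and give $\bar s_\kappa$ the other colour. This colouring is proper.

Hence the following problem is NEXP-hard. We are given a circuit $\Phi$ on triples $u=(u_1,u_2,u_3)$ of $n$-bit strings, with $n\geq1$, that rejects every *diagonal* triple $(v,v,v)$. We ask whether some $\chi:\{0,1\}^n\to\{0,1\}$ is nonconstant on every accepted triple.

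**Step 2: Five graphs.** Let $W=\{a_1,b_1,a_2,b_2,a_3,b_3\}$. We use five *signal* atoms $m_1,m_2,m_3,e,c$, each with a graph on $W$:

- $G_{m_j}$ has the single edge $a_jb_j$.
- $G_e$ is complete bipartite with parts $\{a_1,a_2,a_3\}$ and $\{b_1,b_2,b_3\}$.
- $G_c$ is complete tripartite with parts $\{b_3,a_1\}$, $\{b_1,a_2\}$, and $\{b_2,a_3\}$.

Both $G_e$ and $G_c$ contain the three edges $a_jb_j$. The *pattern* of an orientation is the triple of bits whose $j$th entry is $1$ iff $a_j<b_j$.

In a transitive orientation, if $q,q'$ are nonadjacent neighbours of $p$, then $p<q$ iff $p<q'$. The transitive orientations of a complete multipartite graph therefore correspond to the linear orders of its parts. Those of $G_e$ correspond bijectively to the two constant patterns. In $G_c$, the edges $a_jb_j$ join the three parts in a cycle, so its transitive orientations correspond bijectively to the six nonconstant patterns.

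**Step 3: The programs.** For $k\ge3$, take disjoint sets $Z,Z'$ of $k-1$ new atoms each. For $z\in Z$ and $z'\in Z'$, the *link* $L_{zz'}$ consists of $z$, $z'$, and $k-2$ new atoms private to this link. Take one further atom $o$. Let $Q_k$ consist of the constraints with the following bodies:

- $\{s,p,q\}$, for every signal $s$ and every edge $pq$ of $G_s$;
- $\{o,p\}$, $Z+p$, and $Z'+p$, for every $p\in W$;
- every link.

We again identify atoms with facts. Let $F_k$ be the set of facts in $W$, $Z$, $Z'$, and the links. The program $Q_3$ does not depend on $\Phi$ and has $6+5+1+4+4=20$ atoms.

Divide the $3n$ input bits into three *registers* of $n$ bits each. For each bit $i$, take atoms $r_i^0,r_i^1$ representing its two values. Take also a set $T$ of $2n$ padding atoms. There is a polynomial-size definite program $\Gamma$ that behaves as follows when supplied with some atoms of $T$ and at most one value for each bit:

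- It derives $m_j$ iff all of $T$ and all bits of register $j$ are supplied.
- It derives $e$ iff all bits are supplied and form a diagonal triple.
- It derives $c$ iff all bits are supplied and form an accepted triple.

To construct $\Gamma$, write $\Phi$ and the test for diagonality with NAND gates. A gate $g$ with inputs $f,h$ contributes the rules $g^0\leftarrow f^1,h^1$ and $g^1\leftarrow f^0$ and $g^1\leftarrow h^0$. Add $d_i\leftarrow r_i^0$ and $d_i\leftarrow r_i^1$. Derive $m_j$ from $T$ and the atoms $d_i$ of register $j$. Derive $e$ and $c$ from all $d_i$ and the atom $g^1$ of the respective output gate.

We define two instances. In each, a set of rules $R_i^\beta$ serves to give bit $i$ the value $\beta$.

*Instance I.* Let $k=3n+2$ and $R_i^\beta=\{r_i^\beta.\}$. Put
$$P=F_k\cup T\cup\bigcup_{i,\beta}R_i^\beta,\qquad Q=Q_k\cup\Gamma\cup\{o\leftarrow r_i^0,r_i^1.\mid 1\le i\le3n\}.$$
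A subprogram *clashes* if it contains both $r_i^0$ and $r_i^1$ for some $i$. Here $Q$ is Horn, and $P$ is a set of facts whose atoms all occur in $Q$.

*Instance II.* Let $k=3$. With new atoms $x_i,y_i$, put
$$R_i^1=\{\,x_i;o.,\quad y_i;o.,\quad r_i^1\leftarrow x_i,y_i.\,\},$$
$$R_i^0=\{\,o\leftarrow x_i.,\quad o\leftarrow y_i.,\quad r_i^0;x_i;y_i.\,\},$$
$$P=F_3\cup T\cup\Gamma\cup\bigcup_{i,\beta}R_i^\beta,\qquad Q=Q_3.$$
A subprogram *clashes* if it contains both $x;o$ and $o\leftarrow x$ for some atom $x$ among the $x_i,y_i$.

**Step 4: The admissible sets.** In either instance, let $A\subseteq P$ be non-clashing. We say that $A$ *sets* bit $i$ to $\beta$ if $R_i^\beta\subseteq A$. This happens for at most one $\beta$.

The *signals of $A$* are those derived from the set bits and $A\cap T$, using $\Gamma$ in Instance I and $\Gamma\cap A$ in Instance II. Let $G(A)$ be the union of their graphs. The signals $e$ and $c$ cannot occur together. So $G(A)$ is $G_e$, or $G_c$, or a set of edges $a_jb_j$.

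Call any $A\subseteq P$ *blocked* if it clashes or contains $Z$ or $Z'$. We claim:

> (†) $A$ is admissible iff it contains no link and one of the following holds: $A\cap W=\emptyset$, or $A$ is not blocked and $A\cap W$ is independent in $G(A)$.

In Instance I, this follows by forward chaining. Consider Instance II.

For necessity, an admissible set contains no link. If it meets $W$, then it contains neither $Z$ nor $Z'$, and $o$ is false in every model of $A\cup Q$. This excludes a clash. It also forces $r_i^\beta$ whenever $A$ sets bit $i$ to $\beta$. All signals of $A$ are then true, so $A\cap W$ is independent in $G(A)$.

For sufficiency, make an atom of $F_3$ true iff it lies in $A$. If $A\cap W=\emptyset$, make all other atoms true. Otherwise make $o$ false. The first two rules of each $R_i^\beta$ now prescribe values for $x_i,y_i$, and those present in $A$ do so consistently.

If they prescribe $x_i=y_i=\beta$, follow them, make $r_i^\beta$ true iff $R_i^\beta\subseteq A$, and make $r_i^{1-\beta}$ false. In every other case we can follow them with $x_i\ne y_i$ and make both $r_i^0,r_i^1$ false. Adding $A\cap T$ and closing under $\Gamma\cap A$ gives a model of $A$ whose true signals are exactly those of $A$. This model satisfies $Q$, which proves (†).

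**Step 5: A proper colouring gives an exact change function in both instances.** Let $\chi$ be proper and let $A$ be unblocked. If $a_jb_j$ is an edge of $G(A)$, then $A$ sets register $j$ to some string $v$. Put $a_j<_Ab_j$ if $\chi(v)=1$, and $b_j<_Aa_j$ otherwise.

If $G(A)=G_e$, this pattern is constant. If $G(A)=G_c$, it is nonconstant. By Step 2, it extends uniquely to a transitive orientation $<_A$ of $G(A)$. In the remaining case, the edges are disjoint and the orientation is already transitive. For $B\subseteq A$, the order $<_B$ is contained in $<_A$.

Fix a private atom $w_L$ in each link $L$. Let $D(A)$ consist of:

- $w_L$ for every link $L\subseteq A$;
- all of $A\cap W$, if $A$ is blocked;
- the elements of $A\cap W$ that are not $<_A$-maximal in $A\cap W$, if $A$ is not blocked.

Condition (Her) holds. Adding or removing elements of $W$ or private link atoms affects neither blocking nor $G(A)$. So (†) shows that $A\setminus D(A)$ is admissible.

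Restoring $w_L$ restores a link. Restoring an element of $W$ either puts it into a blocked set or joins it to a retained maximal element above it. Hence (Max) holds, and Theorem 4.2 gives exactness.

**Step 6: A weakly exact change function for Instance I gives a proper colouring.** We first fix notation for both instances. Let $S_j(v)$ be the union of the sets $R_i^\beta$ that set register $j$ to $v$, and let $S(u)=\bigcup_jS_j(u_j)$. Call $u$ *active* if it is diagonal or accepted, and let $G_u$ be $G_e$ or $G_c$ accordingly. It suffices to find maps $\chi_1,\chi_2,\chi_3:\{0,1\}^n\to\{0,1\}$ such that:

> (‡) For every active $u$, the triple $(\chi_1(u_1),\chi_2(u_2),\chi_3(u_3))$ is the pattern of a transitive orientation of $G_u$.

Indeed, by Step 2 the diagonal triples then give $\chi_1=\chi_2=\chi_3$, and the accepted triples show that this colouring is proper.

Now let $C$ be weakly exact for Instance I. By (†), the sets $Z+p$, the sets $Z'+p$, and the links are conflicts of size $k$. So are the sets
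$$V_j(v)=S_j(v)\cup T\cup\{a_j,b_j\}\qquad\text{and}\qquad K_u(pq)=S(u)\cup\{p,q\},$$
where $u$ is active and $pq$ is an edge of $G_u$. We call these the *main* conflicts. In each application of Lemma A.3 below, (†) shows that the union in question contains only the conflicts named.

*Only elements of $W$ are discarded from main conflicts.* Suppose that $z\in Z\cap D(Z+p)$ and $z'\in Z'\cap D(Z'+q)$ for some $p,q\in W$. Apply Lemma A.3(ii) to each of these two conflicts together with $L_{zz'}$. It gives both $D(L_{zz'})=\{z\}$ and $D(L_{zz'})=\{z'\}$, which is impossible. By symmetry, we may therefore assume that $D(Z+p)=\{p\}$ for all $p\in W$.

Let $K$ be a main conflict with $K\cap W=\{p,q\}$. The conflicts in $K\cup Z$ are $K$, $Z+p$, and $Z+q$. Consider a run that begins round $k$ with the entries for $Z+p$ and then those for $Z+q$. Both steps replace their entries by $Z$. The remaining union is admissible, so $D(K\cup Z)=\{p,q\}$. Lemma A.3(i) gives $D(K)\subseteq\{p,q\}$.

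*Each active triple yields a transitive orientation.* Fix an active $u$. For an edge $pq$ of $G_u$, put $p<q$ iff $p\in D(K_u(pq))$. Each edge receives at least one direction.

If $p<q$ and $q'\neq q$ is a neighbour of $p$ not adjacent to $q$, then Lemma A.3(ii) gives
$$D(K_u(pq))=D(K_u(pq'))=\{p\}.\tag{1}$$
Such a $q'$ always exists in the part containing $q$. So each edge receives exactly one direction.

Let $p<q<q'$. If $p$ and $q'$ were nonadjacent, then (1) applied at $q$ would give $q<p$. So they are adjacent. Suppose that $q'<p$, and put $A=S(u)\cup\{p,q,q'\}$. Removing $D(K_u(pq))=\{p\}$ from $A$ leaves the conflict $K_u(qq')$. By Lemma A.3(i),
$$q'\in C(K_u(qq'))\subseteq C(A).$$
The same lemma gives $q'\in D(K_u(q'p))\subseteq D(A)$, a contradiction. Hence $p<q'$.

*The pattern is determined register by register.* Put $\chi_j(v)=1$ iff $a_j\in D(V_j(v))$. Lemma A.3(ii) gives $D(V_j(u_j))=D(K_u(a_jb_j))$ for every active $u$. This proves (‡). Together with Step 5, it proves case (a) for both notions of exactness.

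**Step 7: An exact change function for Instance II gives a proper colouring.** Let $C=C_\rho$ be exact. Suppose that $\rho(Z+p)=z\in Z$ and $\rho(Z'+q)=z'\in Z'$ for some $p,q\in W$. By (†) and Lemma A.1(i), both $z$ and $z'$ would be the root of $L_{zz'}$. We may therefore assume that $\rho(Z+p)=p$ for all $p\in W$.

Let $S\subseteq P\setminus F_3$ be non-clashing, and let $B\subseteq W$. All of $B$ is discarded from $S\cup B\cup Z$. Since $S\cup Z$ is admissible, (Max) implies that nothing else is discarded. By (Her), $S\subseteq C(S\cup B)$.

It follows from (†) that the map $B\mapsto C(S\cup B)\cap W$ satisfies the hypotheses of Lemma A.2 for $G(S)$. It thus defines a transitive orientation $<_S$ of $G(S)$. By (Her), $<_S$ is contained in $<_{S'}$ whenever $S\subseteq S'$ are two such sets.

Put $\chi_j(v)=1$ iff $a_j<_Sb_j$ for $S=S_j(v)\cup T\cup\Gamma$. The graph $G(S)$ has the edge $a_jb_j$. For an active $u$, the set $S'=S(u)\cup T\cup\Gamma$ satisfies $G(S')=G_u$ and contains the three sets defining the values $\chi_j(u_j)$. So $<_{S'}$ witnesses (‡). Together with Step 5, this proves case (b).

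**Step 8: Contraction.** Let $Q^-$ contain the rule $h_1;\dots;h_l.$ for every subset $\{h_1,\dots,h_l\}$ of $At(Q_3)$ that meets all constraint bodies of $Q_3$. An interpretation containing one of these bodies satisfies $Q^-$. If it contains none, then its false atoms form the head of a violated rule of $Q^-$. So the models of $Q^-$ are exactly the non-models of $Q_3$.

Let $A$ be a subprogram of Instance II. Both $A$ and $Q^-$ are negation-free. Hence $SE(A)\not\subseteq SE(Q^-)$ iff some model of $A$ violates $Q^-$, that is, iff $A\cup Q_3$ is satisfiable. Contraction by $Q^-$ and revision by $Q_3$ therefore have the same admissible sets. This proves case (c). ∎

**Corollary 6.3:** *For facts and Horn inputs, exact change functions have no uniform polynomial-time implementation, and linear priority orders do not suffice.*

*Proof.* (a) Take a deterministic exponential-time machine and an input word. Its Cook–Levin tableau formula, without the clause demanding acceptance, is a satisfiable instance of Succinct 3SAT. In every satisfying assignment, a designated variable $\ell$ is true iff the machine accepts.

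Build Instance I from this formula. By Step 5 it has an exact change function, so the supposed algorithm computes one. By Step 6, two calls, on $V_1(\ell)$ and $V_1(F)$, give the colours of $\ell$ and $F$ in a proper colouring. By Step 1, these colours differ iff the machine accepts. This would give $\mathrm P=\mathrm{EXP}$, contradicting the time hierarchy theorem.

(b) Take Instance I with $n=1$, where $\Phi$ accepts only $(0,0,1)$. A proper colouring exists, and hence so does an exact change function. Suppose that the roots of such a function were the least rules under a linear order. By Step 6, the root of $V_1(v)$ is $a_1$ or $b_1$, so it would be the lesser of these two for both values of $v$. The proper colouring $\chi_1$ would then be constant, a contradiction. ∎
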